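\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\lca}{\mathrm{lca}}
\newcommand{\Tam}{\mathrm{Tam}}
\newcommand{\JJ}{\mathcal{J}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Entailment in the Scope Grammar:\\ Ordering Readings and Deriving Noncrossing Tautologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of distinct atoms joined by $\wedge$ and $\vee$ can be bracketed in many ways, and Turaev has counted the resulting readings up to logical equivalence. We ask when one reading \emph{entails} another. For arbitrary read-once formulas entailment is coNP-complete, and it has no polynomial-time axiomatization by linear rules unless $\mathrm{coNP}=\mathrm{NP}$. For two readings of the same string we prove that associativity and the two order-preserving switch rules are complete. Entailment is then decidable in linear time, and it coincides with the weak order on the separable permutations with a fixed descent set. We show that the Dedekind--MacNeille completion of this order is a product of two $\nu$-Tamari lattices, one of them reversed, so that completion turns the Schr\"oder numbers into the Baxter numbers. We also determine the strings whose readings already form a lattice. Our main theorem extends completeness to formulas with negation on atoms in which no literal is repeated and the arcs joining complementary literals do not cross. Such a formula is a classical tautology if and only if it is derivable by rules of multiplicative cyclic linear logic together with weakening, and weakening can be omitted exactly when every leaf is needed for validity. One crossing suffices to make this false. As a consequence, a valid implication between positive read-once formulas that list their atoms in the same order is nontrivial if and only if its two sides are readings of one string.
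\end{abstract}

\section{Introduction}\label{sec:intro}

A rule written in prose usually shows its conditions and connectives but not its brackets. Turaev \cite{turaev} calls the unbracketed string a \emph{skeleton} and its bracketings \emph{readings}, and counts the readings of a positive skeleton modulo logical equivalence. Someone who has to act on an ambiguous rule also needs to compare its readings. If one reading entails another, every case admitted by the first is admitted by the second, and a conclusion proved from the second need not be proved again from the first. For example, the four classes of $a\wedge b\vee c\wedge d$ form a diamond, with $a\wedge(b\vee c)\wedge d$ at the bottom and $(a\wedge b)\vee(c\wedge d)$ at the top.

We therefore ask: \emph{when does one reading of a skeleton entail another, and what order results?} Some entailments come from moving one pair of brackets by a \emph{switch},
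\begin{equation}\label{eq:switch}
P\wedge(Q\vee R)\ \to\ (P\wedge Q)\vee R,\qquad\qquad (P\vee Q)\wedge R\ \to\ P\vee(Q\wedge R).
\end{equation}
There is reason to expect many others. Valid implications between read-once formulas, known as \emph{linear inferences}, form a coNP-complete set, and no polynomial-time decidable system of linear rules generates them all unless $\mathrm{coNP}=\mathrm{NP}$ \cite{dasstrass}. We show that for readings of one skeleton there are no others, and that this is an instance of a general fact about planar formulas. Our contributions are as follows.
\begin{enumerate}[nosep,topsep=2pt]
\item For a positive skeleton, entailment is generated by associativity and \eqref{eq:switch}. It is the weak order on the corresponding separable permutations, and it is decidable in linear time (Theorem~\ref{thm:entail}).
\item The Dedekind--MacNeille completion of this order is a product of a reversed $\nu$-Tamari lattice and a $\nu$-Tamari lattice. The order is itself a lattice if and only if the operator word has neither $\wedge\vee\vee\wedge$ nor $\vee\wedge\wedge\vee$ as a subsequence (Theorem~\ref{thm:completion}).
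\item Allow negation on atoms, let each literal occur at most once, and suppose that the arcs joining complementary literals do not cross. Every tautology of this kind is derivable from excluded middle by associativity, switch, insertion of excluded middle, and weakening. Weakening can be omitted exactly when every leaf is needed for validity, and for a tautology this property depends on the skeleton alone (Theorem~\ref{thm:main}). This is the main result.
\item Among positive read-once formulas whose atoms follow one fixed order, valid implications have a finite basis, and the nontrivial ones are exactly the entailments between readings of one skeleton (Corollary~\ref{cor:order}).
\end{enumerate}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up notation and three lemmas. Section~\ref{sec:entail} characterizes entailment, Section~\ref{sec:completion} computes the completion, and Section~\ref{sec:planar} proves the main theorem. Section~\ref{sec:concl} lists open problems.

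\section{Related work}\label{sec:related}

\paragraph{Readings and their strength.}
Skeletons, readings and their classes are taken from \cite{turaev}, which studies equivalence but not the order between classes. For quantifier scope, Koller and Thater \cite{kollerthater} compute weakest readings with respect to a rewrite system that approximates entailment. For the scope of $\wedge$ and $\vee$, Theorem~\ref{thm:entail} gives a rewrite system that is exact.

\paragraph{Linear inferences and binary tautologies.}
Tautologies in which each atom occurs at most twice arise in Blass's game semantics \cite{blass}. Blass observed that linear logic with weakening does not prove all of them; his example is the rule now called \emph{medial}. Japaridze \cite{japaridze} axiomatized them in a calculus that allows subformulas to be shared. Das and Stra{\ss}burger \cite{dasstrass} proved the obstruction quoted above. Das and Rice \cite{dasrice} showed that switch and medial, with commutativity and units, derive all linear inferences on at most seven variables, but not all on eight. Comparing formulas through the connectives at lowest common ancestors is a standard tool in this area \cite{strass}. Our completeness theorems restrict the order of the atoms and place no bound on their number.

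\paragraph{Noncommutative linear logic.}
The rules \eqref{eq:switch} are the weak distributive laws of Cockett and Seely \cite{cockettseely}, whose coherence without commutativity is studied in \cite{schneck,dosenpetric}. Cyclic linear logic is due to Yetter \cite{yetter}, and Di Gianantonio \cite{digianantonio} presents its multiplicative fragment by rewriting inside formulas. Provability in this fragment has several characterizations by planar proof nets \cite{nagayamaokada,pentus,abruscimaieli}. The pair of conditions used in Section~\ref{sec:planar}, one disjunction in each face and an acyclicity condition, is a variant of the criterion of Pentus \cite{pentus}, and Lemma~\ref{lem:acyclic} is accordingly a version of a known sequentialization theorem. What we add, and have not found in the literature, is that classical validity and minimality force both conditions (Lemmas~\ref{lem:tight} and \ref{lem:cycle}). On the algorithmic side, the closest result is the polynomial algorithm of Kolman and Pangr\'ac \cite{kolman} for finding paths that avoid well-parenthesized forbidden pairs. It does not supply a system of rules.

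\paragraph{Tamari and Baxter structures.}
We use the bracket vectors of Huang and Tamari \cite{huangtamari} and the $\nu$-Tamari lattices of Pr\'eville-Ratelle and Viennot \cite{prv}. Zeilberger \cite{zeilberger} treats the Tamari order as an entailment relation, with one semi-associative connective where we have two associative ones. Twin binary trees are counted by the Baxter numbers \cite{dulucq} and carry a known lattice structure \cite{giraudo,lawreading}. The inclusion of separable permutations in Baxter permutations corresponds to that of slicing floorplans in mosaic floorplans \cite{ackerman}. Theorem~\ref{thm:completion} shows that, for each operator word, the larger family is the lattice completion of the smaller.

\section{Preliminaries}\label{sec:prelim}

A \emph{formula} is an ordered full binary tree whose internal nodes carry $\wedge$ or $\vee$ and whose leaves, numbered $1,\dots,n$, carry literals. Its \emph{skeleton} is the string left when the brackets are erased, and the formulas with a given skeleton are its \emph{readings}. A skeleton is \emph{positive} if its leaves are distinct unnegated atoms. Unless validity is being discussed, we regard the leaves as independent variables $x_1,\dots,x_n$, so that a formula is a monotone function that depends on each of them.

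We write $\lca(i,j)$ for the lowest common ancestor of leaves $i$ and $j$. The node $\lca(k,k+1)$ is called \emph{gap} $k$, and $o_k$ is its connective. The two ends of the string are called gaps $0$ and $n$; they are not nodes and have no connective. For $0<k<n$, let $l(k)$ be the nearest ancestor of gap $k$ on its left, or $0$ if there is none, and let $r(k)$ be the nearest ancestor on its right, or $n$. The operands of gap $k$ thus occupy the leaves $l(k)+1,\dots,k$ and $k+1,\dots,r(k)$.

\begin{definition}[Jump]
The \emph{jump} $J_t(k)$ of a gap $k$ in a formula $t$, for $0<k<n$, is the least $j>k$ such that gap $j$ is an ancestor of gap $k$ and $o_j\ne o_k$. If there is no such $j$, then $J_t(k)=n$.
\end{definition}

The jump is the place where left-to-right short-circuit evaluation resumes. The \emph{restriction} $t[i,j]$ is obtained by deleting the leaves outside $i,\dots,j$ and suppressing the nodes left with one child. Its root is $\lca(i,j)$, and ancestry among its gaps is as in $t$. The \emph{neutral} value is $1$ for $\wedge$ and $0$ for $\vee$.

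\begin{lemma}[Restriction]\label{lem:restrict}
Give each leaf $k<i$ the value neutral for $o_k$, and each leaf $k>j$ the value neutral for $o_{k-1}$. Then every reading $t$ of the skeleton reduces to the function $t[i,j]$.
\end{lemma}
\begin{proof}
In every reading the first leaf is a child of the first gap, so its neutral value deletes both. The same holds for the last leaf and the last gap. Repeat.
\end{proof}

We write $s\Rightarrow t$ if $t$ arises from $s$ by finitely many applications, to subformulas, of the switches \eqref{eq:switch} and of associativity of either connective in either direction. These rules are sound and preserve the skeleton. The next lemma is the move-to-root operation on search trees \cite{allenmunro}.

\begin{lemma}[Lifting]\label{lem:lift}
If $o_k=\vee$, then $t\Rightarrow t[1,k]\vee t[k+1,n]$. If $o_k=\wedge$, then $t[1,k]\wedge t[k+1,n]\Rightarrow t$.
\end{lemma}
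\begin{proof}
Rotate gap $k$ above its parent until it is the root. No such rotation changes $t[1,k]$ or $t[k+1,n]$. Each rotation is an instance of associativity, or else a switch if $o_k=\vee$ and the inverse of a switch if $o_k=\wedge$.
\end{proof}

Values for the leaves $1,\dots,k$ turn $t$ into a function of the remaining leaves, which we call the \emph{state} at gap $k$. States are compared pointwise, and substituting further values preserves their order. By Lemma~\ref{lem:restrict}, $N_k=t[k+1,n]$ is a state at gap $k$ for $0\le k<n$. For $1\le k\le n$, let $L_k$ and $H_k$ be the states obtained from $N_{k-1}$ by setting $x_k=0$ and $x_k=1$. A state at gap $k$ is \emph{low} if it is at most $L_k$ and \emph{high} if it is at least $H_k$.

\begin{lemma}[States]\label{lem:states}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Let $0<k<n$. If $o_k=\vee$, then $N_k=L_k$. If $o_k=\wedge$, then $N_k=H_k$, and $L_k$ equals $N_{J_t(k)}$ when $J_t(k)<n$ and $0$ otherwise. In particular $L_k\le N_k\le H_k$.
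\item Let $1\le k\le n$. A state at gap $k-1$ other than $N_{k-1}$ does not depend on $x_k$, and is at most $L_k$ or at least $H_k$. Hence every state at gap $k$ is low or high, and none is both.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In $t[k,n]$ the ancestors of leaf $k$ are the gaps $k,r(k),r(r(k)),\dots$, and the leaf lies in the left operand of each. A neutral value deletes the leaf and gap $k$. If $o_k=\wedge$, the value $0$ passes up through the conjunctions to the root or to gap $J_t(k)$, where it is neutral.

(b) The leaves before $k$ make up the left operands hanging from the path between leaf $k$ and the root, so these operands evaluate to constants. If each constant is neutral for its parent, the state is $N_{k-1}$. Otherwise consider the highest one that is not. The state then arises from $t[k,n]$ by replacing a subformula containing $x_k$ with a constant, and monotonicity gives the inequality. Finally, $L_k\le H_k$ and $L_k\neq H_k$, because $t[k,n]$ is monotone and depends on $x_k$.
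\end{proof}

\section{Entailment between the readings of a positive skeleton}\label{sec:entail}

\begin{theorem}[Entailment]\label{thm:entail}
For readings $s,t$ of the same positive skeleton, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $s\models t$.
\item For all $i<j$, if $\lca(i,j)$ is a disjunction in $s$, then it is a disjunction in $t$.
\item $J_s(k)\ge J_t(k)$ at every $\wedge$-gap and $J_s(k)\le J_t(k)$ at every $\vee$-gap.
\item $s\Rightarrow t$.
\end{enumerate}
In particular, entailment is decidable in $O(n)$ operations.
\end{theorem}
\begin{proof}
Soundness gives (d)$\to$(a).

(a)$\to$(b). By Lemma~\ref{lem:restrict}, $s[i,j]\models t[i,j]$. Suppose that the root of $s[i,j]$ is a $\vee$-gap $k$ and the root of $t[i,j]$ is a $\wedge$-gap $k'$. Then $k\ne k'$. Set to $1$ the leaves on the side of $k$ that does not contain $k'$, and set the others to $0$. One operand of $s[i,j]$ is then true and one operand of $t[i,j]$ is false, a contradiction.

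(b)$\to$(c). As $i$ increases from $k+1$ to $n$, the node $\lca(k,i)$ runs through the gaps $k,r(k),r(r(k)),\dots$. Hence $J_t(k)$ is the largest $j$ such that $\lca(k,i)$ carries $o_k$ for all $k<i\le j$, and (c) follows.

(c)$\to$(d). We use induction on $n$, the case $n=1$ being trivial. The jump of $k$ in $t[i,j]$ is $\min(J_t(k),j)$, so (c) passes to restrictions. If the root of $t$ is a $\vee$-gap $k$, then Lemma~\ref{lem:lift} and induction give
\[
s\Rightarrow s[1,k]\vee s[k+1,n]\Rightarrow t[1,k]\vee t[k+1,n]=t .
\]
If the root of $s$ is a $\wedge$-gap $k$, they give $s\Rightarrow t[1,k]\wedge t[k+1,n]\Rightarrow t$. In the remaining case the root of $s$ is a $\vee$-gap $k$ and the root of $t$ is a $\wedge$-gap $k'$. If $k<k'$, then $J_s(k)=n>k'\ge J_t(k)$. If $k'<k$, then $J_t(k')=n>k\ge J_s(k')$. Both contradict (c).

To test (c), compute the jumps from the root down. The jump of $k$ is $r(k)$ if $r(k)=n$ or $o_{r(k)}\ne o_k$, and otherwise it is the jump of $r(k)$.
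\end{proof}

Let $R(w)$ be the set of equivalence classes of readings of a positive skeleton $w$, ordered by entailment. Interpreting $\wedge$ as direct sum and $\vee$ as skew sum turns a reading into a separable permutation \cite{bose}. The inversions of this permutation are the pairs $i<j$ for which $\lca(i,j)$ is a disjunction, and its descents are the $\vee$-gaps. Condition (b) therefore identifies $R(w)$ with the separable permutations having that descent set, ordered by inclusion of inversion sets, which is the weak order. By Lemma~\ref{lem:lift}, the greatest class is the one in which $\wedge$ binds more tightly, and the least is the one in which $\vee$ does.

\section{Completing the entailment order}\label{sec:completion}

Two readings need not have a strongest common consequence among the readings (Table~\ref{tab:grid}). In this section we find the missing elements. Throughout, $w$ is a positive skeleton on $n$ atoms.

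\begin{definition}[Jump vector]
A \emph{jump vector} of $w$ assigns to each gap $0<k<n$ a number $J(k)$, which is $n$ or a gap $j>k$ with $o_j\ne o_k$, in such a way that
\begin{equation}\label{eq:nest}
k<i<J(k)\ \text{ and }\ o_i=o_k\quad\text{imply}\quad J(i)\le J(k).
\end{equation}
The set $\JJ(w)$ of jump vectors is ordered as in Theorem~\ref{thm:entail}(c).
\end{definition}

Condition \eqref{eq:nest} does not relate the $\wedge$-gaps to the $\vee$-gaps, so $\JJ(w)$ is a product of two posets. To identify them, number the nodes of a binary tree $1,\dots,n$ in symmetric order, and let $e(k)$ be the last node of the subtree at $k$. By \cite{huangtamari}, the resulting vectors are exactly those with $k\le e(k)\le n$ and $e(i)\le e(k)$ for $k<i\le e(k)$, and their componentwise order is the Tamari order. For $\ell\in\{\wedge,\vee\}$, let $\Tam_\ell(w)$ consist of the trees in which a node $k<n$ has a right child if and only if $o_k=\ell$. This is the set of trees with a given \emph{canopy}. It is an interval of the Tamari lattice and is isomorphic to a $\nu$-Tamari lattice \cite[Propositions 9 and 11]{prv}.

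Put $e(k)=J(k)$ at the $\ell$-gaps and $e(k)=k$ elsewhere. Then \eqref{eq:nest} becomes the condition on $e$. Conversely, that condition gives $e(e(k))=e(k)$, so in a tree of $\Tam_\ell(w)$ the value $e(k)$ is never an $\ell$-gap. Thus
\begin{equation}\label{eq:product}
\JJ(w)\cong\Tam_\wedge(w)^{\mathrm{op}}\times\Tam_\vee(w).
\end{equation}

\begin{lemma}[Realizable jump vectors]\label{lem:real}
The vectors $J_t$ of the readings of $w$ are exactly the jump vectors for which
\begin{equation}\label{eq:mill}
k<i<J(k)<n\ \text{ and }\ o_i\ne o_k\quad\text{imply}\quad J(i)\le J(J(k)).
\end{equation}
\end{lemma}
\begin{proof}
Let $j=J_t(k)<n$ and $k<i<j$. Gap $j$ is an ancestor of $k$, and hence of $i$. If $o_i=o_k$, this gives $J_t(i)\le j$. If $o_i=o_j$, then $J_t(j)$ is $n$ or an ancestor of $i$ with the other connective, so $J_t(i)\le J_t(j)$.

For the converse we use induction on $n$. Take a reading $t'$ of the leaves $2,\dots,n$ that realizes $J$ on the gaps $2,\dots,n-1$. Associativity does not change jumps, so we may assume that no node of $t'$ has the same connective as its right child. Let $j=J(1)$. If $j=n$, join $x_1$ to $t'$ by $o_1$.

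Otherwise we claim that $j$ has no ancestor on its left in $t'$. Suppose that $i$ is the nearest one. Then $J(i)\ge r(i)>j$, so \eqref{eq:nest} forces $o_i\ne o_1$, that is, $o_i=o_j$. The right child $c$ of $i$ has the other connective. It is therefore a proper ancestor of $j$, and $c>j$ by the choice of $i$. Hence $J(j)\le c<r(i)\le J(i)$, contrary to \eqref{eq:mill}.

So the left operand $P$ of $j$ begins at leaf $2$. Replacing $P$ by $x_1\mathbin{o_1}P$ gives gap $1$ the jump $j$ and changes no other jump.
\end{proof}

\begin{theorem}[Completion]\label{thm:completion}
Let $w$ be a positive skeleton with $p$ conjunctions and $q$ disjunctions.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The Dedekind--MacNeille completion of $R(w)$ is $\Tam_\wedge(w)^{\mathrm{op}}\times\Tam_\vee(w)$.
\item $R(w)$ is a lattice if and only if the operator word of $w$ contains neither $\wedge\vee\vee\wedge$ nor $\vee\wedge\wedge\vee$ as a (not necessarily contiguous) subsequence.
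\item The longest chains of $R(w)$ have exactly $pq$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{thm:entail}, $t\mapsto J_t$ embeds $R(w)$ in $\JJ(w)$. In the factor of \eqref{eq:product} belonging to $\ell$ there are two extreme elements. In one, every $\ell$-gap jumps to $n$. In the other, every $\ell$-gap makes its shortest possible jump. We claim that \eqref{eq:mill} holds whenever the $\ell$-component of $J$ is extreme. If $o_k=\ell$, the hypothesis of \eqref{eq:mill} fails in both cases. If $o_k\ne\ell$, then $i<J(k)$ are $\ell$-gaps, and in both cases $J$ is nondecreasing on the $\ell$-gaps. This proves the claim.

Write $\hat0$ and $\hat1$ for the extremes of either factor. Every element $(x,y)$ of $\JJ(w)$ is the join of $(x,\hat0)$ and $(\hat0,y)$, and the meet of $(x,\hat1)$ and $(\hat1,y)$. All four lie in $R(w)$ by Lemma~\ref{lem:real}. A finite lattice is the Dedekind--MacNeille completion of any subposet that is both join-dense and meet-dense in it \cite[Chapter 7]{davey}, so (a) follows.

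(b) By (a), $R(w)$ is a lattice if and only if every jump vector satisfies \eqref{eq:mill}. If \eqref{eq:mill} fails, then $k<i<J(k)<J(J(k))<n$, and these four gaps spell one of the two words. Conversely, let gaps $k<i<j<m$ spell $\ell\ell'\ell'\ell$ with $\ell'\neq\ell$. Let the $\ell$-gaps before $j$ jump to $j$, let the $\ell'$-gaps $h$ with $j\le h<m$ jump to $m$, and let all other gaps jump to $n$. This is a jump vector, and $J(i)=n>m=J(J(k))$.

(c) Consider the $pq$ pairs of gaps $k<j$ with $o_k\neq o_j$. Count those with $o_k=\vee$ and $j<J(k)$, together with those with $o_k=\wedge$ and $j\ge J(k)$. This count is strictly increasing on $\JJ(w)$, so no chain has more than $pq$ steps.

In the factor belonging to $\ell$, start from the shortest jumps. Lengthen the jump of the leftmost $\ell$-gap, one allowed value at a time, until it is $n$; then do the same for the next $\ell$-gap, and so on. This preserves \eqref{eq:nest} and takes one step for each pair with $o_k=\ell$. We obtain chains from $(\hat0,\hat0)$ to $(\hat0,\hat1)$ and from there to $(\hat1,\hat1)$, with $pq$ steps in total. They lie in $R(w)$ because one component is always extreme.
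\end{proof}

\begin{table}[t]
\centering\small
\caption{The eight classes of $a\wedge b\vee c\vee d\wedge e$. Entailment runs downward and to the right. The completion adds the center of the grid.}
\label{tab:grid}
\begin{tabular}{cccc}
\toprule
 & $(J(2),J(3))=(4,4)$ & $(5,4)$ & $(5,5)$\\
\midrule
$J(1)=5$ & $a\wedge(b\vee c\vee d)\wedge e$ & $a\wedge(b\vee((c\vee d)\wedge e))$ & $a\wedge(b\vee c\vee(d\wedge e))$\\
$J(1)=3$ & $((a\wedge(b\vee c))\vee d)\wedge e$ & (no reading) & $(a\wedge(b\vee c))\vee(d\wedge e)$\\
$J(1)=2$ & $((a\wedge b)\vee c\vee d)\wedge e$ & $(a\wedge b)\vee((c\vee d)\wedge e)$ & $(a\wedge b)\vee c\vee(d\wedge e)$\\
\bottomrule
\end{tabular}
\end{table}

Summed over all operator words on $n$ atoms, the sizes of $R(w)$ give the large Schr\"oder numbers $1,2,6,22,90,394,\dots$ \cite{turaev}. By \eqref{eq:product}, the sizes of the completions add up to the number of pairs of binary trees on $n$ nodes with complementary canopies. These are the Baxter numbers $1,2,6,22,92,422,\dots$ \cite{dulucq}.

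\section{Negated atoms and noncrossing tautologies}\label{sec:planar}

An entailment between two readings can be written as one valid formula: negate the premise, write it backward, and join it to the conclusion by $\vee$. The arcs connecting each atom to its negation are then nested. We now show that completeness persists for every noncrossing arrangement of these arcs.

\begin{definition}[Links and faces]
Suppose that no literal occurs twice in a formula. A \emph{link} is a pair $(p,q)$ of leaves, $p<q$, carrying complementary literals; it \emph{covers} the gaps $p,\dots,q-1$. The formula is \emph{noncrossing} if there are no links $(p,q),(p',q')$ with $p<p'<q<q'$. In that case the gaps with a given innermost covering link form an \emph{inner face}, and the uncovered gaps, including $0$ and $n$, form the \emph{outer face}.
\end{definition}

\begin{definition}[Tight and minimal formulas]
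A noncrossing formula is \emph{tight} if every leaf lies on a link, every inner face contains exactly one $\vee$-gap, and the outer face contains none. A valid formula is \emph{minimal} if replacing any one leaf by the constant $0$ destroys validity.
\end{definition}

Tightness depends only on the skeleton. A \emph{derivation} starts from an axiom $y\vee\bar y$, where $y$ is a literal and $\bar y$ is its complement. It applies associativity, the switches \eqref{eq:switch}, and the following rules to subformulas:
\[
\begin{array}{lll}
\text{insertion:} & P\to P\wedge(y\vee\bar y), & P\to(y\vee\bar y)\wedge P;\\[2pt]
\text{weakening:} & P\to P\vee Q, & P\to Q\vee P.
\end{array}
\]
There is no commutativity, distributivity or contraction. With $\wedge$ and $\vee$ read as tensor and par, the axiom and all rules except weakening are sound in multiplicative cyclic linear logic.

\begin{theorem}[Completeness for noncrossing formulas]\label{thm:main}
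A noncrossing formula $t$ is valid if and only if it is derivable. Moreover, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $t$ is valid and minimal.
\item $t$ is valid and tight.
\item $t$ is derivable without weakening.
\end{enumerate}
\end{theorem}

The proof has three main steps. Minimality forces tightness (Lemma~\ref{lem:tight}). For a tight formula, validity forces a directed graph on the faces to be acyclic (Lemma~\ref{lem:cycle}). Acyclicity yields a derivation (Lemma~\ref{lem:acyclic}).

A \emph{valuation} gives each leaf a value independently, and it is \emph{consistent} if the two ends of every link receive different values. Thus $t$ is valid if no consistent valuation falsifies it. When all leaves lie on links, the inner face of a link $(i,j)$ consists of gaps
\begin{equation}\label{eq:face}
i=g_0<g_1<\dots<g_m=j-1,\qquad\text{where each }(g_{a-1}+1,\,g_a)\text{ is a link}.
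\end{equation}
We say that these $m$ links and $(i,j)$ \emph{bound} the face.

\begin{lemma}[Minimality forces tightness]\label{lem:tight}
A valid minimal noncrossing formula $t$ is tight.
\end{lemma}
\begin{proof}
A leaf on no link can be replaced by $0$ without loss of validity, so every leaf lies on a link. Let $(p,q)$ be a link. Replacing leaf $p$ by $0$ destroys validity, so some valuation falsifies $t$, has $x_p=x_q=0$, and is consistent on all other links. We call it a \emph{witness} for $(p,q)$. Raising either $x_p$ or $x_q$ makes the witness consistent and hence makes $t$ true. By Lemma~\ref{lem:states}(b), the states of the witness at the gaps $p-1$, $p$, $q-1$, $q$ are therefore
\[
N_{p-1},\quad L_p,\quad N_{q-1},\quad L_q .
\]
Each contradiction below is a consistent valuation that falsifies $t$. It does so because its state at some gap is at most that of a witness, and it agrees with that witness from there on.

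\smallskip\noindent\emph{Propagation.} Consistent values on the leaves $p,\dots,q$ of a link take $N_{p-1}$ to a high state at gap $q$. Otherwise they would take it to a low state, and substituting them in the witness for $(p,q)$ would give a contradiction. By monotonicity the same holds for every state above $N_{p-1}$. Since $H_k\ge N_k$, we obtain the following for a face \eqref{eq:face} and $a<b$:
\begin{equation}\label{eq:prop}
\begin{gathered}
\text{if a valuation is consistent between $g_a$ and $g_b$ and its state at $g_a$ is at least $N_{g_a}$,}\\
\text{then its state at $g_b$ is high, and so at least $N_{g_b}$.}
\end{gathered}
\end{equation}

\smallskip\noindent\emph{The outer face has no disjunction.} Suppose that $k$ is a $\vee$-gap in the outer face. A witness for the link ending at leaf $k$ has state $L_k=N_k$ at gap $k$. A witness for the link starting at leaf $k+1$ also has state $N_k$ there. Use the second witness on the leaves up to $k$ and the first on the rest. This is a contradiction.

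\smallskip\noindent\emph{An inner face has at least one disjunction.} Take a face \eqref{eq:face}, and let $\alpha$ be a witness for $(i,j)$. Suppose that all the $g_a$ are $\wedge$-gaps. Change $\alpha$ by setting $x_i=1$, so that the state at $g_0$ becomes $H_{g_0}=N_{g_0}$. On the leaves $p,\dots,q$ of each link $(p,q)=(g_{a-1}+1,g_a)$, use the values of its witness, but with $x_q=1$. These values are consistent and take $N_{p-1}$ to $H_q=N_q$. The state at $g_m$ is then $N_{j-1}$, as it is for $\alpha$. This is a contradiction.

\smallskip\noindent\emph{An inner face has at most one disjunction.} Suppose that $g_a$ and $g_b$ are $\vee$-gaps with $a<b$. Let $\alpha$, $\beta$, $\gamma$ be witnesses for the links $(i,j)$, $(g_a+1,g_{a+1})$, $(g_{b-1}+1,g_b)$, respectively. The state of $\alpha$ is $L_{g_0}$ at $g_0$ and $N_{g_m}$ at $g_m$.

First, the state of $\alpha$ at $g_{b-1}$ is at least $N_{g_{b-1}}$. By \eqref{eq:prop} it is enough to show that its state $S$ at $g_a$ is at least $N_{g_a}$. Suppose not, and put $p=g_a+1$. By Lemma~\ref{lem:states}(b), $S$ does not depend on $x_p$ and $S\le L_p$. The state of $\beta$ at $g_a$ is $N_{g_a}=L_{g_a}$, which is not high. By \eqref{eq:prop} its state at $g_0$ is not high either, so it is at most the state of $\alpha$ there. Change $\beta$ by using $\alpha$ on the leaves $i+1,\dots,g_a$ and setting $x_p=1$. The result is consistent. Its state at $g_a$ is at most $S$, so its state at $p$ is at most $L_p$, the state of $\beta$. This is a contradiction.

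Second, the state of $\gamma$ at $g_0$ is high. Its state at $g_b$ is $L_{g_b}=N_{g_b}$, so by \eqref{eq:prop} its state at $g_m$ is at least $N_{g_m}$. If it were low at $g_0$, we could change $\gamma$ by using $\alpha$ on the leaves $i+1,\dots,j-1$. The result would be consistent and would have state at most $N_{g_m}$ at $g_m$, a contradiction.

Finally, change $\alpha$ by setting $x_i=1$ and using $\gamma$ on the leaves $i+1,\dots,g_{b-1}$. The result is consistent. Its state at $g_0$ is $H_{g_0}$, which is at most that of $\gamma$ by the second point. Its state at $g_{b-1}$ is therefore at most that of $\gamma$, namely $N_{g_{b-1}}$. By the first point this is at most the state of $\alpha$ there, a contradiction.
\end{proof}

A \emph{term} is a maximal interval of leaves joined by $\wedge$-gaps.

\begin{lemma}[Falsifying terms]\label{lem:terms}
Consider a noncrossing formula in which every leaf lies on a link, every inner face has at most one $\vee$-gap, and the outer face has none. Let $Z$ be a nonempty set of terms. Any consistent values on links with both ends in terms of $Z$ extend to a consistent valuation under which every term outside $Z$ contains a false leaf.
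\end{lemma}
\begin{proof}
Form the multigraph whose vertices are the terms and whose edges are the links. The two leaves beside a $\vee$-gap are joined by going around the rest of its face \eqref{eq:face}, which uses only links and $\wedge$-gaps. So consecutive terms lie in one component, and the multigraph is connected. Choose a spanning forest with one root at each term of $Z$. On each forest edge, make the end farther from the root false. Give the remaining links any consistent values.
\end{proof}

\begin{definition}[Face graph]
The \emph{face graph} $D(t)$ of a tight formula has the faces as vertices. For each $\vee$-gap $v$ it has an arc from the face of $v$ to the face of $l(v)$, and an arc from the face of $v$ to the face of $r(v)$. Loops count as cycles.
\end{definition}

\begin{lemma}[A cycle gives a countermodel]\label{lem:cycle}
If $t$ is tight and $D(t)$ has a directed cycle, then $t$ is not valid.
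\end{lemma}
\begin{proof}
Draw the leaves on a horizontal line, the tree below it, and the links as disjoint arcs above it. The regions of this plane graph correspond to the faces. The region of a face contains the angle between the two child edges of each of its gaps, and the unbounded region belongs to the outer face and touches the root. The edge from a gap $v$ to its left child has the regions of $v$ and $l(v)$ on its two sides, and similarly on the right. Thus $D(t)$ is a directed subgraph of the plane dual.

A directed cycle is then a simple closed curve $C$ through distinct bounded regions $\varphi_1,\dots,\varphi_c$, indexed cyclically. It leaves $\varphi_i$ across one child edge of the $\vee$-gap $v_i$ of $\varphi_i$, and it crosses no other edge or link. Choose $C$ so that it encloses as few nodes as possible, leaves included.

\smallskip\noindent\emph{The shape of $C$.} Every $v_i$ lies outside $C$. Suppose that $v_i$ lay inside. Its other child edge is not crossed by $C$, so both ends of that edge lie inside. Follow the arc of $D(t)$ across that edge and keep following arcs, which is possible because every bounded region has outgoing arcs. The path eventually meets $C$ or itself. In either case we obtain a directed cycle in the closed disc bounded by $C$ that crosses an edge with both ends inside $C$. It encloses fewer nodes than $C$, a contradiction.

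Hence every crossed edge goes from a parent outside $C$ to a child inside. The root is outside, so the nodes inside $C$ are exactly those of disjoint subformulas $G_1,\dots,G_c$, where $G_i$ is an operand of $v_i$. The inside of $C$ is always on the same side of a traveler along $C$. Therefore the $G_i$ are all left operands or all right operands. By mirror symmetry we may assume that they are left operands, so that $l(v_i)$ lies in $\varphi_{i+1}$.

\smallskip\noindent\emph{The valuation.} Delete each $G_i$ and suppress $v_i$, obtaining a formula $t'$. No link crosses $C$, so every leaf of $t'$ lies on a link of $t'$. The regions $\varphi_i$ and those inside $C$ merge into one bounded region, and all other regions keep their gaps. The merged region is an inner face $\varphi^*$ of $t'$. It has no $\vee$-gap, because all the $v_i$ have been removed.

By \eqref{eq:face}, each link bounding $\varphi^*$ has exactly one end immediately to the left of a gap of $\varphi^*$ in $t'$. Make that end false and the other end true. Let $Z$ be the set of terms of $t'$ that contain a gap of $\varphi^*$. Each of them now has a false leaf, and the links just treated have both ends in terms of $Z$. By Lemma~\ref{lem:terms} we can extend these values consistently so that every term of $t'$ has a false leaf. Give the links inside $C$ any consistent values.

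We need one observation. Suppose that leaf $k+1$ is inside $C$, and that $k=0$ or leaf $k$ is outside. Then leaf $k+1$ is the first leaf of some $G_i$, so $k=l(v_i)$ lies in $\varphi_{i+1}$. In particular $k\ne0$. Also $k\ne v_{i+1}$, because leaf $v_{i+1}$ belongs to $G_{i+1}$ and is inside. Consequently
\begin{equation}\label{eq:splice}
k\text{ is a $\wedge$-gap belonging to }\varphi^*\text{, and leaf $k$ is false.}
\end{equation}

\smallskip\noindent\emph{Evaluation.} Call a gap $u$ \emph{ordinary} if $u=0$, or if $u$ is a $\vee$-gap and leaf $u$ is outside $C$. An ordinary gap $u>0$ is neither inside $C$ nor one of the $v_i$, so it is a $\vee$-gap of $t'$. We show by downward induction on $u$ that the function $N_u$ of $t$ takes the value $0$ for every ordinary $u$. The case $u=0$ says that $t$ is false.

By \eqref{eq:splice}, leaf $u+1$ is outside $C$, so it begins a term of $t'$. Let $k$ be the first false leaf of this term. By \eqref{eq:splice} again, no deleted leaf follows a true leaf of $t'$. So the leaves of the term up to $k$ are consecutive in $t$, and they are joined by $\wedge$-gaps. Lemma~\ref{lem:states}(a) shows that $N_u$ takes the same value as $L_k$.

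If $k=n$, then $L_k=0$. If $o_k=\vee$, then $L_k=N_k$ and $k$ is ordinary. If $o_k=\wedge$, then $L_k$ is $0$ or $N_j$, where $j=J_t(k)$ is a $\vee$-gap with the outside leaf $k$ in its left operand. Such a gap is neither inside $C$ nor one of the $v_i$. Since every inside leaf is followed by a gap of one of those two kinds, $j$ is ordinary. In each case the value is $0$, directly or by induction.
\end{proof}

\begin{lemma}[Acyclicity gives a derivation]\label{lem:acyclic}
If $t$ is tight and $D(t)$ is acyclic, then $t$ is derivable without weakening.
\end{lemma}
\begin{proof}
For a linear order $\prec$ on the gaps $1,\dots,n-1$, let $t_\prec$ be the reading in which the root of each subformula is its least gap. In $t_\prec$ the node $\lca(i,j)$ is the least of the gaps $i,\dots,j-1$. Call $\prec$ \emph{admissible} if each $\vee$-gap precedes the other gaps of its face. Below we apply Theorem~\ref{thm:entail} with the leaves regarded as distinct atoms.

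Number the faces so that every arc of $D(t)$ leads to a smaller number. Choose an admissible order that lists the gaps face by face in increasing order. We claim that $t_\prec\Rightarrow t$. Otherwise, by Theorem~\ref{thm:entail}(b), some interval of gaps has a $\vee$-gap $v$ as its least element, while the corresponding lowest common ancestor in $t$ is a $\wedge$-gap $k$. Then $k$ is a proper ancestor of $v$ in $t$, so $k\le l(v)<v$ or $v<r(v)\le k$. Thus $l(v)$ or $r(v)$ lies in the interval and precedes $v$, a contradiction.

It remains to derive $t_\prec$ for every tight skeleton and every admissible order. We use induction on the number of links. With one link, $t_\prec$ is an axiom. Otherwise take an innermost link $(v,v+1)$. Its face is $\{v\}$, so $o_v=\vee$. Move $v$ to the end of the order, obtaining an admissible order $\prec'$. The $\prec$-least gap of an interval is either its $\prec'$-least gap or $v$. Hence $t_{\prec'}\Rightarrow t_\prec$ by Theorem~\ref{thm:entail}(b).

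In $t_{\prec'}$ the leaves $v$ and $v+1$ form a subformula $y\vee\bar y$. The gaps $v-1$ and $v+1$ lie in one face. If one of them is an end of the string, then the parent of $v$ is the other one, which is in the outer face. If not, the parent is the later of the two in $\prec'$. In both cases the parent is a conjunction. Deleting the subformula and its parent leaves the reading of a smaller tight skeleton defined by the restricted order, which is admissible. This reading is derivable by induction, and one insertion gives $t_{\prec'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:tight} gives (a)$\to$(b), and Lemmas~\ref{lem:cycle} and \ref{lem:acyclic} give (b)$\to$(c).

(c)$\to$(b). All rules are sound. No rule deletes or permutes leaves, so every formula in a derivation of $t$ is noncrossing. An axiom is tight, and associativity and switch preserve the skeleton. An insertion adds one face consisting of a $\vee$-gap, and adds one $\wedge$-gap to an old face. So $t$ is tight.

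(b)$\to$(a). Replace a leaf by $0$, and apply Lemma~\ref{lem:terms} with $Z$ consisting of the term of that leaf. Every term then contains a false leaf. Repeated use of Lemma~\ref{lem:lift} shows that $t$ entails the disjunction of its terms, so the modified formula is false.

Finally, let $t$ be valid but not minimal, and choose a leaf that can be replaced by $0$. Climb from this leaf through conjunctions as far as possible, reaching a subformula $Q$. The replacement makes $Q$ identically $0$, so $Q\neq t$ and the parent of $Q$ is a disjunction. Deleting $Q$ leaves a smaller valid noncrossing formula, from which $t$ follows by weakening. By induction every valid noncrossing formula is derivable. The converse is soundness.
\end{proof}

\begin{remark}[One crossing is too many]
Blass's example \cite{blass} can be written as
\[
\bigl((\bar a\vee\bar b)\wedge(\bar c\vee\bar d)\bigr)\vee\bigl((d\vee b)\wedge(c\vee a)\bigr),
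\]
where only the links of $b$ and $c$ cross. It is valid and minimal. A derivation of it cannot use weakening, since a leaf introduced by weakening could be replaced by $0$ throughout. A derivation without weakening produces equally many links and disjunctions. This formula has four links and five disjunctions, so it is not derivable.
\end{remark}

Following \cite{dasrice}, a valid implication $s\models t$ is \emph{trivial} if, for some atom $x$ of $s$ or $t$, it stays valid when $x$ is replaced by $1$ in $s$ and by $0$ in $t$.

\begin{corollary}[Order-preserving linear inferences]\label{cor:order}
Let $s$ and $t$ be positive read-once formulas, possibly on different sets of atoms, each listing its atoms according to one fixed linear order. Suppose that $s\models t$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The implication is nontrivial if and only if $s$ and $t$ have the same skeleton.
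\item One can rewrite $s$ into $t$ by first deleting conjuncts, then applying associativity and switches, and finally applying weakening.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $s^*$ be the mirror image of $s$ with $\wedge$ and $\vee$ exchanged and all atoms negated. Then $s^*\vee t$ is valid and noncrossing. By monotonicity, a leaf carrying $x$ or $\bar x$ can be replaced by $0$ exactly when the implication is trivial at $x$. So nontriviality is minimality, and by Theorem~\ref{thm:main} it is tightness.

Every leaf lies on a link exactly when $s$ and $t$ have the same atoms. In that case the innermost face is the central $\vee$-gap, the outer face consists of the two ends, and every other face consists of a gap of $t$ and the corresponding gap of $s^*$. Such a face has exactly one disjunction if and only if $s$ and $t$ have the same connective at that gap. This proves (a).

For (b), delete disjuncts from $s^*\vee t$, as in the proof of Theorem~\ref{thm:main}, until the formula is minimal. Neither side disappears, because a formula whose literals all have one sign is not valid. We reach $(s')^*\vee t'$, where $s'$ arises from $s$ by deleting conjuncts and $t$ arises from $t'$ by weakening. By (a), $s'$ and $t'$ have the same skeleton, and Theorem~\ref{thm:entail} gives $s'\Rightarrow t'$.
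\end{proof}

\section{Conclusion}\label{sec:concl}

The readings of a positive skeleton are ordered by entailment. This order is generated by moving one pair of brackets at a time, and its completion is a product of two intervals of the Tamari lattice, one of them reversed. The completeness of these moves is a special case of a planar phenomenon: among noncrossing formulas, every minimal classical tautology is already a theorem of cyclic linear logic. Skeletons, introduced in \cite{turaev} to model ambiguous text, thereby acquire a purely logical description. They are what the two sides of a nontrivial order-preserving linear inference have in common.

We leave three problems open. (1) Describe entailment between readings when a skeleton contains exception connectives or negations of undetermined scope; our results allow negation only on atoms. (2) Count the pairs $s\models t$ in $R(w)$, for a given word or summed over all words of a given length. (3) Decide whether, for each fixed $c$, the tautologies without repeated literals whose links have at most $c$ crossings are generated by finitely many linear rules. Theorem~\ref{thm:main} is the case $c=0$.

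\end{document}
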